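\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm, right=3cm, bottom=3cm]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\dB}{\delta_{\mathrm{BH}}}

\begin{document}

\title[Sharp thresholds for Carlen's LSI]{Sharp thresholds for Carlen's LSI and the Hausdorff--Young inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Functions on $\R^n$ with bounded deficit in Carlen's improved logarithmic Sobolev inequality, or equivalently in the entropic uncertainty principle, are approximated by theta functions. Up to any prescribed additive error, the deficit dominates $(k+1)\ln(e/2)$ times the squared $L^2$ distance to combinations of $N$ theta functions of rank at most $k$ with coefficients at most $N$. Here $N$ is not explicit, and depends only on $n$, $k$ and the error. The constant is optimal for all $n$ and $k$. For the Hausdorff--Young inequality with $1<p<2$, the corresponding sharp thresholds are the powers of Beckner's constant.
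\end{abstract}
\maketitle

\section{Introduction}

Let $u\in H^1(e^{-\pi|x|^2}dx)$ be normalized in $L^2(e^{-\pi|x|^2}dx)$ on $\R^n$. By \cite{DEFFL}, the deficit in the logarithmic Sobolev inequality (LSI),
$$
\delta_*(u):=\frac1\pi\int|\nabla u|^2e^{-\pi|x|^2}dx-\int|u|^2\ln|u|^2\,e^{-\pi|x|^2}dx,
$$
controls the squared $L^2$ distance from $u$ to the optimizers. Indrei \cite{Ind} showed that this rate is optimal, and that for centered sequences with vanishing deficit the only obstruction to $H^1$ convergence lies in the second moments. His argument uses an estimate from \cite{IK}, which comes from Carlen's improvement of the LSI \cite{Car}. Set $\e(t)=e^{2\pi it}$, $\hat\psi(\xi)=\int\psi(x)\e(-x\cdot\xi)dx$, and
$$
S(\psi):=-\int|\psi|^2\ln|\psi|^2dx-\int|\hat\psi|^2\ln|\hat\psi|^2d\xi,\qquad \beta:=\ln\frac e2 .
$$
With $\psi(x)=2^{n/4}u(\sqrt2x)e^{-\pi|x|^2}$, Carlen's inequality is
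\begin{equation}\label{carlen}
\delta_*(u)-\int|\hat\psi|^2\ln\frac{|\hat\psi|^2}{2^{n/2}e^{-2\pi|\xi|^2}}\,d\xi=S(\psi)-n\beta=:\dB(\psi)\ge0 .
\end{equation}
The last inequality is the Beckner--Hirschman uncertainty principle \cite{Hir,Bec,BBM}. It holds for every \emph{admissible} $\psi$, meaning that $\psi$ is complex valued, $\|\psi\|_2=1$, and both integrals in $S(\psi)$ converge absolutely.

Unlike $\delta_*$, the deficit $\dB$ controls no derivative of $\psi$. This paper determines how large $\dB(\psi)$ must be before $\psi$ can be almost orthogonal to every Gaussian, and which functions take the place of the Gaussians from that level on. No moment, sign or smoothness condition is imposed.

For $k\ge0$ and $T\in GL_{n+k}(\R)$ put
$$
\theta_T(x):=\sum_{m\in\Z^k}e^{-\pi|T(x,m)|^2},\qquad \theta_T^{a,b}(x):=\e(b\cdot x)\,\theta_T(x-a),\qquad x,a,b\in\R^n.
$$
A \emph{theta function of rank $k$} is a nonzero multiple of some $\theta_T^{a,b}$. Rank zero gives the Gaussians for which $\dB=0$. Rank one gives equally spaced Gaussian peaks under a Gaussian envelope, such as the states of Gottesman, Kitaev and Preskill \cite{GKP}. The main result says that each unit of rank costs $\beta$.

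\begin{theorem}\label{main}
Let $n\ge1$ and $k\ge0$.

\noindent 1. For every $\varepsilon>0$ there is $N=N(n,k,\varepsilon)$ with the following property. For each admissible $\psi$ there are theta functions $\theta_1,\dots,\theta_N$ of rank at most $k$, with $\|\theta_i\|_2=1$, and complex numbers $|c_i|\le N$, such that
\begin{equation}\label{stab}
\dB(\psi)\ge(k+1)\beta\,\Big\|\psi-\sum_{i=1}^Nc_i\theta_i\Big\|_2^2-\varepsilon .
\end{equation}

\noindent 2. For every $\eta>0$ there is $c=c(n,k,\eta)>0$ such that if $\psi$ is admissible and
$$
\dB(\psi)\le(k+1)\beta-\eta,
$$
then $|\langle\psi,\theta\rangle|\ge c\|\theta\|_2$ for some theta function $\theta$ of rank at most $k$.
\end{theorem}

Taking $k$ large, one sees that any bound on $\dB(\psi)$ forces $\psi$ to be as close as desired to a combination of boundedly many theta functions of bounded rank.

There is a parallel result for the Hausdorff--Young inequality. Throughout, $q=p/(p-1)$ and $A_p=(p^{1/p}q^{-1/q})^{1/2}$. Beckner's theorem \cite{Bec} states that for $1<p\le2$ the norm of the Fourier transform $L^p(\R^d)\to L^q(\R^d)$ is $A_p^d$, and that $e^{-\pi|y|^2}$ attains it.

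\begin{theorem}\label{hy}
Let $1<p<2$, $n\ge1$, $k\ge0$ and $\eta>0$. There is $c=c(n,k,p,\eta)>0$ such that if $f\in L^p(\R^n)$ and
$$
\|\hat f\|_q\ge\big(A_p^{\,n+k+1}+\eta\big)\|f\|_p,
$$
then $|\langle f,\theta\rangle|\ge c\|f\|_p\|\theta\|_q$ for some theta function $\theta$ of rank at most $k$.
\end{theorem}

\begin{theorem}\label{sharp}
The constants $(k+1)\beta$ and $A_p^{n+k+1}$ in Theorems \ref{main} and \ref{hy} are optimal. More precisely, for all $n\ge1$ and $k\ge0$ there are positive, even Schwartz functions $\psi_j$ with $\|\psi_j\|_2=1$ such that, for every $1<p\le2$,
$$
\dB(\psi_j)\to(k+1)\beta,\qquad\frac{\|\hat\psi_j\|_q}{\|\psi_j\|_p}\to A_p^{\,n+k+1},\qquad\sup_\theta\frac{|\langle\psi_j,\theta\rangle|}{\|\psi_j\|_p\|\theta\|_q}\to0 .
$$
The supremum is over all theta functions of rank at most $k$.
\end{theorem}

On the circle, the best constant in the entropic uncertainty principle is $0$. The case $n=1$, $k=0$ of Theorem \ref{main} shows that it rises to the Euclidean value when all Fourier coefficients are small.

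\begin{corollary}\label{circle}
For every $\eta>0$ there is $c>0$ such that each trigonometric polynomial $\varphi(t)=\sum_m a_m\e(-mt)$ with $\sum|a_m|^2=1$ and $\max|a_m|<c$ satisfies
$$
-\sum_m|a_m|^2\ln|a_m|^2-\int_0^1|\varphi|^2\ln|\varphi|^2dt\ge\beta-\eta .
$$
The constant $\beta$ is optimal.
\end{corollary}

A basic difficulty is that $S$ is not continuous in $L^2$: a very small amount of mass can carry any amount of entropy. The next lemma replaces $S$ by a Hausdorff--Young pairing. It is uniform in $\psi$ and loses nothing to first order in $s$.

\begin{lemma}\label{julia}
If $\psi$ is admissible, $0<s<\frac12$, $f=\psi|\psi|^{2s}$ and $g=\hat\psi|\hat\psi|^{2s}$, then
$$
\big|1-\langle\hat f,g\rangle\big|\le\frac{\tan\pi s}{\pi}\,S(\psi).
$$
\end{lemma}

After this reduction, Freiman's theorem places the relevant part of $f$ on generalized arithmetic progressions. Once redundant generators are removed, the Fourier transform on a progression of rank $k$ in $\R^n$ converges to the Fourier transform of $\R^{n+k}$. The sharp constants then come from Beckner's theorem in that higher dimension. The argument is by compactness, so $N$ and $c$ are not explicit. Because of the term $\varepsilon$, \eqref{stab} gives no rate as $\dB\to0$.

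The closest earlier work is that of Christ \cite{Chr}. He proved that if $\|\hat f\|_q/\|f\|_p$ is near $A_p^n$, then $f$ is near one of the Gaussian maximizers classified by Lieb \cite{Lieb}. The use of the Balog--Szemer\'edi and Freiman theorems in this problem is his idea, and Lemma \ref{inverse} below is a version of one of his steps. That step bounds the rank by an unspecified function of the ratio, whereas Theorems \ref{hy} and \ref{sharp} give the exact dependence. Kim \cite{Kim} explained why Christ's result does not pass directly to the limit $p\to2$, and proved instability of $\dB$ in weighted norms.

Sharp rank bounds for sets of small doubling are the subject of the Freiman--Bilu theorem \cite{Bilu,GT}. Eisner and Tao \cite{ET} found a sharp threshold for the third Gowers--Host--Kra seminorm which is also given by a Euclidean constant. The passage to a Euclidean model along an ultrafilter follows the philosophy of \cite{Hru}. Corollary \ref{circle} is a Fourier analogue of Tao's asymptotic entropy power inequality on torsion-free groups \cite{Tao}; near-extremizers on such groups are treated in \cite{CC}. For stability of the LSI itself see \cite{BDS,DS} and the references there.

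\section{Proofs}

\begin{proof}[Proof of Lemma \ref{julia}]
The proof applies Julia's boundary lemma, in the form of Harnack's inequality, to the Riesz--Thorin family. Fix $M>1$ and put $a=\min(|\psi|^2,M)$, $b=\min(|\hat\psi|^2,M)$. The function
$$
\Phi(z)=\int\widehat{\psi a^z}\;\overline{\hat\psi}\,b^z\,d\xi
$$
is holomorphic in the strip $0<\operatorname{Re}z<\frac12$. If $\frac1p=\frac12+\operatorname{Re}z$, then $\|\psi a^z\|_p\le1$ and $\|\hat\psi b^z\|_p\le1$. Hence $|\Phi(z)|\le A_p^n<1$.

As $s\downarrow0$, dominated convergence gives
$$
\|\psi a^s-\psi\|_2^2=o(s),\qquad\langle\psi a^s-\psi,\psi\rangle=s\int|\psi|^2\ln a+o(s),
$$
and likewise for $\hat\psi$ and $b$. By Plancherel's theorem, $\Phi(s)=1-sS_M+o(s)$, where
$$
S_M=-\int|\psi|^2\ln a-\int|\hat\psi|^2\ln b\ge S(\psi)>0 .
$$

The function $h=\operatorname{Re}\frac{1+\Phi}{1-\Phi}$ is positive and harmonic, and $z\mapsto\tan\pi z$ maps the strip conformally onto the right half-plane. By Harnack's inequality in the half-plane, $h(s)\tan\pi s$ is nondecreasing on $(0,\frac12)$. Its limit at $0$ is $2\pi/S_M$. Therefore
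$$
\frac2{|1-\Phi(s)|}\ge h(s)\ge\frac{2\pi}{S_M\tan\pi s}.
$$
Now let $M\to\infty$. Then $S_M\to S(\psi)$, while $\psi a^s\to f$ and $\hat\psi b^s\to g$ in $L^p$.
\end{proof}

Some notation is needed. Let $T\in GL_d(\R)$, $d=n+k$, and $T^*=(T^t)^{-1}$. Define
$$
|x|_T=\min_{m\in\Z^k}|T(x,m)|,\qquad P_T(R)=\{x\in\R^n:|x|_T\le R\},\qquad P_T=P_T(1).
$$
The function $|\cdot|_T$ is even and subadditive. Write $B_R$ for the closed ball of radius $R$ in $\R^d$. A maximal $1$-separated subset of $T(\R^n\times\Z^k)\cap B_R$ shows that
\begin{equation}\label{cover}
P_T(R)\text{ is covered by at most }(1+2R)^d\text{ translates of }P_T .
\end{equation}

The following bounds are of the type in \cite{Ban}:
\begin{equation}\label{ban}
e^{-\pi|x|_T^2}\le\frac{\theta_T(x)}{\theta_T(0)}\le2^{k/2}e^{-\pi|x|_T^2/2}.
\end{equation}
Indeed, $\theta_T(x)=\sum_\lambda e^{-\pi|y+\lambda|^2}$, where $\lambda$ runs over the lattice $T(\{0\}\times\Z^k)$ and $|x|_T=|y|\le|y+\lambda|$. Pairing $\lambda$ with $-\lambda$ gives the lower bound. The upper bound follows from
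$$
\sum_\lambda e^{-\pi|y+\lambda|^2/2}\le\sum_\lambda e^{-\pi|\lambda|^2/2}\le2^{k/2}\theta_T(0),
$$
where both steps are Poisson summation on the span of the lattice. By \eqref{cover} and \eqref{ban}, for $1\le r<\infty$ and $R\ge1$,
\begin{equation}\label{flat}
\|\theta_T\|_r\asymp\theta_T(0)|P_T|^{1/r},\qquad\|\theta_T\|_{L^r(\R^n\setminus P_T(R))}\le CR^{-1}\|\theta_T\|_r,
\end{equation}
with constants depending only on $d$ and $r$.

The combinatorial input is the Balog--Szemer\'edi--Gowers theorem followed by Freiman's theorem \cite[Chapters 2 and 5]{TV}. Together they state the following. \emph{For each $\eta>0$ there is $K$ such that if $A\subset\Z^n$ is finite and nonempty, and $a_1+a_2=a_3+a_4$ has at least $\eta|A|^3$ solutions in $A$, then there is a set}
$$
Q=\Big\{a+\sum_{i=1}^rm_iv_i:\ m_i\in\Z,\ |m_i|\le N_i\Big\}\subset\Z^n,\qquad N_i\ge1,
$$
\emph{with $r\le K$, $\prod(2N_i+1)\le K|A|$ and $|A\cap Q|\ge|A|/K$.}

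\begin{lemma}\label{inverse}
For $1<p<2$ and $\varepsilon>0$ there is $M=M(n,p,\varepsilon)$ with the following property. If $\|f\|_p\le1$ and $\|\hat f\|_q\ge\varepsilon$, then there are $T\in GL_d(\R)$, $n\le d\le M$, and a measurable subset $E$ of a translate of $P_T$, such that
$$
|E|\ge|P_T|/M\qquad\text{and}\qquad M^{-1}\le|P_T|\,|f|^p\le M\ \text{ on }E.
$$
\end{lemma}

\begin{proof}
Constants here depend only on $n,p,\varepsilon$. Let $D_l=\{2^l\le|f|<2^{l+1}\}$ and $f_l=f\one_{D_l}$. By real interpolation, the Fourier transform maps the Lorentz space $L^{p,q}$ to $L^q$ \cite[Chapter V]{SW}. Thus for every $J\subset\Z$,
$$
\Big\|\sum_{l\in J}\hat f_l\Big\|_q\le C\Big(\sum_{l\in J}\|f_l\|_p^q\Big)^{1/q}.
$$
The levels with $\|f_l\|_p\le\kappa$ contribute at most $C\kappa^{1-p/q}\le\varepsilon/2$ if $\kappa$ is small. There are at most $\kappa^{-p}$ other levels, so $\|\hat f_l\|_q\ge c$ for some $l$.

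For this $l$ put $D=D_l$ and $\phi=2^{-l-1}f_l$. Then $2^{lp}|D|\asymp1$, $|\phi|\le\one_D$, and $\|\hat\phi\|_q\ge c|D|^{1/p}$. Also $\|\hat\phi\|_2\le|D|^{1/2}$ and $\|\hat\phi\|_\infty\le|D|$. H\"older's inequality now gives $\|\hat\phi\|_4\ge c|D|^{3/4}$. Hence, for some $\eta=\eta(n,p,\varepsilon)>0$,
$$
\|\one_D*\one_D\|_2^2\ge\|\phi*\phi\|_2^2=\|\hat\phi\|_4^4\ge2\eta|D|^3.
$$

Let $K$ correspond to $\eta$. Approximate $D$ by a finite union of cubes $D'=h(A+[0,1)^n)$, $A\subset\Z^n$, so that
$$
|D\triangle D'|\le\frac{|D|}{4K},\qquad\|\one_{D'}*\one_{D'}\|_2^2\ge\eta|D'|^3.
$$
The integer translates of $\one_{[0,1)^n}*\one_{[0,1)^n}$ form a partition of unity. By Jensen's inequality, $\|\one_{D'}*\one_{D'}\|_2^2$ is therefore at most $h^{3n}$ times the number of solutions of $a_1+a_2=a_3+a_4$ in $A$. Take $Q$ as above and set
$$
T(x,m)=(n+r)^{-1/2}\Big(\frac xh-\sum_{i=1}^rm_iv_i,\ \frac{m_1}{N_1},\dots,\frac{m_r}{N_r}\Big).
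$$
Then $h(Q+[0,1)^n)\subset ha+P_T$ and $|P_T|\le Ch^n\prod(2N_i+1)\le C|D|$. The set $E=D\cap(ha+P_T)$ has measure at least $|D|/2K$. Thus $|E|\asymp|P_T|\asymp|D|\asymp2^{-lp}$.
\end{proof}

From here until the proof of Corollary \ref{circle}, functions, sets and points on $\R^n$, as well as matrices, are sequences with an index $j$ that is not displayed. Matrices have bounded size and sets are measurable. Limits and bounds are taken along a fixed free ultrafilter. Test functions on $\R^d$, and parameters such as $R,M,\varepsilon$, do not depend on $j$.

Let $\LL^r$ be the Banach space of bounded sequences in $L^r(\R^n)$ modulo null sequences. Norms and pairings in these spaces are the limits of the usual ones. Then $\LL^2$ is a Hilbert space, and $|\langle\hat f,g\rangle|\le\|f\|_p\|g\|_p$ for $f,g\in\LL^p$, $1<p\le2$.

Write $E\prec E'$ if boundedly many translates of $E'$ cover $E$. Write $T\sim T'$ if $P_T\prec P_{T'}\prec P_T$; in this case $|P_T|\asymp|P_{T'}|$. Put
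$$
\rho(T)=\min_{m\in\Z^k\setminus\{0\}}|T(0,m)|,
$$
with $\rho(T)=\infty$ if $k=0$. A sequence $T$ in $GL_d(\R)$ is a \emph{chart of dimension $d$} if $\rho(T)\to\infty$ and $\rho(T^*)\to\infty$.

\begin{lemma}\label{equiv}
\noindent 1. Every sequence $T$ in $GL_d(\R)$ is equivalent to a chart of dimension at most $d$.

\noindent 2. If $T\not\sim T'$, $E\prec P_T$, $E'\prec P_{T'}$ and $0<t<1$, then $|E\cap E'|=o(|P_T|^t|P_{T'}|^{1-t})$.
\end{lemma}

\begin{proof}
1. It suffices to lower $d$ by one when $T$ is not a chart. A shortest lattice vector is primitive, and a change of basis of $\Z^k$ does not alter $P_T$. So one may assume that $T(0,e_k)$ or $T^*(0,e_k)$ has length at most $C$. Write $m=(m',m_k)$.

In the first case, let $T'(x,m')$ be the orthogonal projection of $T(x,m',0)$ onto $T(0,e_k)^\perp\cong\R^{d-1}$. Then $|x|_{T'}\le|x|_T\le|x|_{T'}+C$.

In the second case, let $T'(x,m')=T(x,m',0)$, viewed as a map onto its range. Since $m_k=T(x,m)\cdot T^*(0,e_k)$, only $|m_k|\le C$ occurs when $|T(x,m)|\le1$. Hence $P_{T'}\subset P_T$, and at most $2C+1$ translates of $P_{T'}(2)$ cover $P_T$.

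In both cases $T'\sim T$ by \eqref{cover}.

2. Let $D=P_T(2)\cap P_{T'}(2)$. The intersection of a translate of $P_T$ with a translate of $P_{T'}$ lies in a translate of $D$. Thus
$$
|E\cap E'|\le C|D|\le C'\min(|P_T|,|P_{T'}|).
$$
If the conclusion fails, then $|D|\asymp|P_T|\asymp|P_{T'}|$. A maximal disjoint family of sets $x+D$, $x\in P_T$, lies in $P_T(3)$, so it has boundedly many members. The corresponding sets $x+D-D\subset x+P_{T'}(4)$ cover $P_T$. Hence $P_T\prec P_{T'}$, and by symmetry $T\sim T'$.
\end{proof}

The statements below are invariant under dilations of $x$, which may depend on $j$. Such a dilation changes $\det T$ but not $\rho(T)$ or $\rho(T^*)$. So any one chart may be \emph{normalized} by $|\det T|=1$.

Let $T$ be a normalized chart. Let $\mu$ and $\mu^*$ be the images, under $T$ and $T^*$, of Lebesgue measure times counting measure on $\R^n\times\Z^k$. For a Schwartz function $F$ on $\R^d$ put
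$$
\Theta_TF(x)=\sum_{m\in\Z^k}F(T(x,m)),\qquad[F]=\sup_y(1+|y|)^{d+1}|F(y)|.
$$
Poisson summation in $m$, and the fact that the points $T(x,m)$, $m\in\Z^k$, are $\rho(T)$-separated, give
\begin{equation}\label{poisson}
\widehat{\Theta_TF}=\Theta_{T^*}\hat F,\qquad|\Theta_TF(x)|\le\frac{C[F]}{1+|x|_T}.
\end{equation}
Evaluating the first identity at $0$ yields
$$
\Big|\int F\,d\mu-\int F\,dy\Big|\le\sum_{m\ne0}|\hat F(T^*(0,m))|\le\frac{C[\hat F]}{\rho(T^*)}.
$$
The right side is unchanged when $F$ is translated. So $\mu\to dy$ vaguely, and unit balls have uniformly bounded $\mu$-measure. In particular $\|\Theta_TF\|_1\le C[F]$.

When $\rho(T)>2R$, the map $T(x,m)\mapsto x$ identifies $(B_R,\mu)$ with $(P_T(R),dx)$. Consequently $|P_T|\asymp1\asymp|P_{T^*}|$, and for $1\le r<\infty$,
\begin{equation}\label{isom}
\|\Theta_TF\|_r\le C[F],\qquad\|\Theta_TF\|_r\to\|F\|_{L^r(\R^d)}.
\end{equation}
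Here the limit is immediate for compactly supported $F$, and the first bound extends it to all Schwartz $F$.

\begin{lemma}\label{spec}
Let $T$ be a normalized chart. If $f$ is uniformly bounded and vanishes outside a set $E\prec P_T$, then $\{|\hat f|>\varepsilon\}\prec P_{T^*}$ for each $\varepsilon>0$. Moreover, any two equivalent charts $T,T'$ satisfy $T^*\sim T'^*$.
\end{lemma}

\begin{proof}
After splitting and translating $f$, assume $E=P_T$. Take $W\in C_c^\infty(\R^d)$ equal to $1$ on $B_1$. Then $f=f\,\Theta_TW$, so $\hat f=\hat f*\Theta_{T^*}\hat W$. By \eqref{poisson} and \eqref{isom}, the kernel has bounded $L^2$ norm, and its $L^2$ norm outside $P_{T^*}(R)$ is $O(R^{-1/2})$. Since $\|\hat f\|_2$ is bounded, for a suitable $R$,
$$
|\hat f(\xi)|>\varepsilon\quad\Longrightarrow\quad\int_{\xi+P_{T^*}(R)}|\hat f|^2\ge c\varepsilon^2.
$$
Hence a subset of $\{|\hat f|>\varepsilon\}$ whose mutual $|\cdot|_{T^*}$-distances exceed $2R$ has bounded cardinality. A maximal such subset and \eqref{cover} give the first claim.

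For the second, normalize $T$, so that $|\det T'|\asymp1$. Choose $V\in C_c^\infty$ with $\hat V\ge0$ everywhere and $\hat V\ge1$ on the unit ball. The first claim applies to $f=\Theta_{T'}V$, and $\hat f=|\det T'|^{-1}\Theta_{T'^*}\hat V\ge c$ on $P_{T'^*}$. Thus $P_{T'^*}\prec P_{T^*}$, and the converse follows by symmetry.
\end{proof}

A \emph{$T$-block} is a union of a fixed number of sets $a_i+P_T(R)$, where $|a_i-a_{i'}|_T\to\infty$ for $i\ne i'$. Every $E\prec P_T$ lies in a $T$-block: merge the centers at bounded distance from each other and enlarge $R$. The next lemma is the source of the sharp constants.

\begin{lemma}\label{block}
Let $T$ be a chart of dimension $d$, $U$ a $T$-block, $U'$ a $T^*$-block, $1<p\le2$, and $f,g\in\LL^p$.

\noindent 1. $|\langle\widehat{f\one_U},g\one_{U'}\rangle|\le A_p^d\|f\|_p\|g\|_p$.

\noindent 2. If $\sup_{a,b}\big|\int f\,\overline{\theta_T^{a,b}}\big|/\|\theta_T\|_q\to0$, then $\langle\widehat{f\one_U},g\one_{U'}\rangle=0$.

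\noindent 3. Equivalent charts have the same dimension.
\end{lemma}

\begin{proof}
Normalize $T$. Write $U=\bigcup_i(a_i+P_T(R))$ and $U'=\bigcup_l(b_l+P_{T^*}(R'))$. Let $f_i$ and $g_l$ be the restrictions of $f$ and $g$ to these disjoint pieces. For $y=T(x,m)$ and $\zeta=T^*(\xi,m')$ define
$$
F_{il}(y)=f(a_i+x)\,\e(-b_l\cdot x),\qquad G_{il}(\zeta)=g(b_l+\xi)\,\e(a_i\cdot\xi).
$$
For a Schwartz function $\Phi$,
\begin{equation}\label{test}
\int F_{il}\overline\Phi\,d\mu=\int f(a_i+x)\,\e(-b_l\cdot x)\,\overline{\Theta_T\Phi(x)}\,dx .
\end{equation}
By \eqref{isom}, the limit of \eqref{test} equals $\int\mathsf F_{il}\overline\Phi\,dy$ for a function $\mathsf F_{il}\in L^p(\R^d)$. On each fixed ball $F_{il}$ is bounded in $L^p(\mu)$, and $\mu\to dy$. Thin annuli therefore carry little of the measure $|F_{il}|\mu$, and $\one_{B_R}F_{il}\,\mu$ converges weakly to $\one_{B_R}\mathsf F_{il}\,dy$. Define $\mathsf G_{il}$ in the same way, and put
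$$
\alpha_{il}=\|\one_{B_R}\mathsf F_{il}\|_p,\qquad\gamma_{il}=\|\one_{B_{R'}}\mathsf G_{il}\|_p .
$$

Since $y\cdot\zeta=x\cdot\xi+m\cdot m'$ and $m\cdot m'$ is an integer, $\e(-x\cdot\xi)=\e(-y\cdot\zeta)$. Hence
$$
\int\hat f_i\,\overline{g_l}=\e(-a_i\cdot b_l)\int_{B_{R'}}\int_{B_R}F_{il}(y)\,\overline{G_{il}(\zeta)}\,\e(-y\cdot\zeta)\,d\mu(y)\,d\mu^*(\zeta).
$$
Passing to the limit and applying Beckner's theorem on $\R^d$ gives
\begin{equation}\label{cell}
|\langle\hat f_i,g_l\rangle|\le A_p^d\,\alpha_{il}\gamma_{il}.
\end{equation}

1. To sum \eqref{cell} without loss, we show that
\begin{equation}\label{bessel}
\Big(\sum_l\alpha_{il}^q\Big)^{1/q}\le\|f_i\|_p,\qquad\Big(\sum_i\gamma_{il}^q\Big)^{1/q}\le\|g_l\|_p .
\end{equation}
Let $z_l=\e(b_l\cdot x)$. The images of $\mu$ under $y\mapsto(y,(z_l)_l)$ converge vaguely to a measure $dy\,\nu_y(dz)$, where each $\nu_y$ is a probability measure on a torus. If $l\ne l'$ and $\Phi\in C_c^\infty$, then by \eqref{poisson},
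$$
\int\Phi(y)z_l\overline{z_{l'}}\,d\mu=\Theta_{T^*}\hat\Phi(b_{l'}-b_l)\to0 .
$$
So for almost every $y$ the unimodular functions $z_l$ are orthonormal in $L^2(\nu_y)$. The map $(c_l)\mapsto\sum c_lz_l$ is thus a contraction $\ell^2\to L^2(\nu_y)$ and $\ell^1\to L^\infty(\nu_y)$. By the Riesz--Thorin theorem it is a contraction $\ell^p\to L^q(\nu_y)$. For smooth $\Phi_l$ supported in $B_R$, H\"older's and Minkowski's inequalities give
\begin{align*}
\Big|\sum_l\int\mathsf F_{il}\overline{\Phi_l}\,dy\Big|&\le\|f_i\|_p\,\lim\Big\|\sum_lz_l\Phi_l\Big\|_{L^q(\mu)}\\
&\le\|f_i\|_p\,\Big\|\Big(\sum_l|\Phi_l|^p\Big)^{1/p}\Big\|_q\le\|f_i\|_p\Big(\sum_l\|\Phi_l\|_q^p\Big)^{1/p}.
\end{align*}
The first inequality in \eqref{bessel} follows by duality, and the second is symmetric. Using H\"older's and Minkowski's inequalities again,
\begin{align*}
\sum_{i,l}\alpha_{il}\gamma_{il}&\le\Big(\sum_i\Big(\sum_l\alpha_{il}^q\Big)^{p/q}\Big)^{1/p}\Big(\sum_i\Big(\sum_l\gamma_{il}^p\Big)^{q/p}\Big)^{1/q}\\
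&\le\|f\|_p\Big(\sum_l\Big(\sum_i\gamma_{il}^q\Big)^{p/q}\Big)^{1/p}\le\|f\|_p\|g\|_p .
\end{align*}

2. Fix $y_0\in\R^d$. As $\mu\to dy$, there are points $T(x',m')\to y_0$ with $m'\in\Z^k$. The operator $\Theta_T$ maps $e^{-\pi|y-T(x',m')|^2}$ to $\theta_T(x-x')$, and these Gaussians converge to $e^{-\pi|y-y_0|^2}$ in the norm $[\,\cdot\,]$. By \eqref{isom}, \eqref{test} and the hypothesis,
$$
\int\mathsf F_{il}(y)\,e^{-\pi|y-y_0|^2}dy=0.
$$
Since $y_0$ is arbitrary, $\mathsf F_{il}=0$. Now apply \eqref{cell}.

3. Let $T'\sim T$ be a chart of dimension $d'$, and take $p<2$. For $F,G\in C_c^\infty(\R^d)$ put $f=\Theta_TF$ and $g=\Theta_{T^*}G$. Then
$$
\langle\hat f,g\rangle=\lim\iint F(y)\overline{G(\zeta)}\,\e(-y\cdot\zeta)\,d\mu\,d\mu^*=\langle\hat F,G\rangle .
$$
The function $f$ is supported in a $T'$-block, and by Lemma \ref{spec}, $g$ is supported in a $T'^*$-block. Part 1 gives $|\langle\hat F,G\rangle|\le A_p^{d'}\|F\|_p\|G\|_p$. Hence $A_p^d\le A_p^{d'}$, that is, $d\ge d'$. By symmetry $d=d'$.
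\end{proof}

An equivalence class $\cc$ of charts therefore has a dimension $d_\cc\ge n$ and a dual class $\cc^*$.

Let $\sigma$ be a sequence of probability densities on $\R^n$. Call $E$ \emph{adapted} to $\cc$ if, for $T\in\cc$ and some $M$,
$$
E\prec P_T\qquad\text{and}\qquad M^{-1}\le|P_T|\,\sigma\le M\ \text{ on }E.
$$
This does not depend on the choice of $T$. The \emph{mass} of $E$ is $\lim\int_E\sigma$, and $w_\cc(\sigma)$ denotes the supremum of the masses of the sets adapted to $\cc$. By Lemma \ref{equiv} with $t=\frac12$, sets adapted to different classes intersect in a set of mass zero. So $\sum_\cc w_\cc(\sigma)\le1$, and only countably many terms are nonzero.

Suppose $|f|^p=\sigma$. Since adapted sets are closed under finite unions, $f\one_E$ converges in $\LL^p$ as the mass of the adapted set $E$ tends to $w_\cc(\sigma)$. Denote the limit by $f_\cc$. Then
\begin{equation}\label{miss}
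\|f_\cc-f\one_E\|_p^p=w_\cc(\sigma)-\lim\int_E\sigma
\end{equation}
for every adapted $E$. The $p$-th powers of the norms add over different classes, so $\sum_\cc f_\cc$ converges in $\LL^p$.

\begin{lemma}\label{decomp}
Let $1<p<2$, and let $\sigma=|f|^p$ and $\sigma'=|g|^p$ be probability densities. Then
$$
\langle\hat f,g\rangle=\sum_\cc\langle\widehat{f_\cc},g_{\cc^*}\rangle,\qquad|\langle\widehat{f_\cc},g_{\cc^*}\rangle|\le A_p^{d_\cc}\big(w_\cc(\sigma)\,w_{\cc^*}(\sigma')\big)^{1/p}.
$$
\end{lemma}

\begin{proof}
The inequality follows from part 1 of Lemma \ref{block}, because adapted sets lie in blocks.

We show next that $f-\sum f_\cc$ has Fourier transform $0$ in $\LL^q$. Given $\varepsilon>0$, take $M$ from Lemma \ref{inverse} and let $0<\tau<M^{-2}$. Choose adapted sets $E_\cc$, all but finitely many empty, with total mass at least $\sum w_\cc(\sigma)-\tau$. Let $Z$ be the complement of their union. By \eqref{miss}, $f\one_Z$ is within $\tau^{1/p}$ of $f-\sum f_\cc$.

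If $\|\widehat{f\one_Z}\|_q>\varepsilon$, then Lemmas \ref{inverse} and \ref{equiv} produce a set $E\subset Z$ of mass at least $M^{-2}$ which is adapted to some class $\cc$. The adapted set $E\cup E_\cc$ then has mass larger than $w_\cc(\sigma)$, which is impossible. Letting $\tau\to0$ and $\varepsilon\to0$ proves the claim. The same holds for $g$, so
$$
\langle\hat f,g\rangle=\sum_\cc\sum_{\cc'}\langle\widehat{f_\cc},g_{\cc'}\rangle .
$$

It remains to see that the terms with $\cc'\ne\cc^*$ vanish. Let $T\in\cc$ be normalized and let $T'\in\cc'$. Let $E$ be adapted to $\cc$ for $\sigma$, and $E'$ to $\cc'$ for $\sigma'$. The function $\phi=\widehat{f\one_E}$ is bounded in $L^2\cap L^\infty$, and $\Omega=\{|\phi|>\varepsilon\}\prec P_{T^*}$ by Lemma \ref{spec}. Thus
$$
\Big|\int\phi\,\bar g\,\one_{E'}\Big|\le C\varepsilon^{1-2/q}+C|P_{T'}|^{-1/p}|\Omega\cap E'|,
$$
with $C$ independent of $\varepsilon$. The last term tends to $0$ by Lemma \ref{equiv}, and $\varepsilon$ is arbitrary.
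\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
1. Suppose the statement fails for some $\varepsilon$. For each $j$ choose an admissible $\psi_j$ for which \eqref{stab} cannot be achieved with $N=j$. The choice $c_i=0$ shows that $\delta:=\lim\dB(\psi_j)\le(k+1)\beta$. Put $S=n\beta+\delta$.

Let $\mathcal V\subset\LL^2$ be the closed span of all sequences of $L^2$-normalized theta functions of rank at most $k$. Any fixed finite combination of such sequences is allowed in \eqref{stab} once $j$ is large. Hence
\begin{equation}\label{contra}
(k+1)\beta\,\operatorname{dist}(\psi,\mathcal V)^2\ge\delta+\varepsilon .
\end{equation}

For $0\le s<\frac12$ set $\frac1p=\frac12+s$, $f^s=\psi|\psi|^{2s}$ and $g^s=\hat\psi|\hat\psi|^{2s}$. The densities $|f^s|^p=|\psi|^2$ and $|g^s|^p=|\hat\psi|^2$ do not depend on $s$. Neither do the adapted sets, nor the weights
$$
w_\cc=w_\cc(|\psi|^2),\qquad w'_\cc=w_{\cc^*}(|\hat\psi|^2).
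$$
Let $I_\cc(s)=\langle\widehat{f^s_\cc},g^s_{\cc^*}\rangle$. For $s>0$, Lemmas \ref{julia} and \ref{decomp} give
\begin{equation}\label{key}
1-\frac{\tan\pi s}\pi S\le\sum_\cc\operatorname{Re}I_\cc(s),\qquad|I_\cc(s)|\le A_p^{d_\cc}(w_\cc w'_\cc)^{\frac12+s}.
\end{equation}

\emph{No mass is lost.} Each $I_\cc$ is continuous at $s=0$. To see this, normalize a chart of $\cc$ by a unitary dilation of $\psi$, which leaves $I_\cc(s)$ unchanged. Choose adapted sets $E,E'$ whose masses are within $\tau<1$ of $w_\cc,w'_\cc$. By \eqref{miss},
$$
\big|I_\cc(s)-\langle\widehat{f^s\one_E},g^s\one_{E'}\rangle\big|\le2\tau^{1/2}\qquad\text{for all }0\le s<\tfrac12.
$$
On $E$ and $E'$ respectively, $|\psi|$ and $|\hat\psi|$ are bounded above and away from zero. So $f^s\one_E\to\psi\one_E$ and $g^s\one_{E'}\to\hat\psi\one_{E'}$ in $\LL^2$ as $s\to0$. This proves the continuity.

Since $|I_\cc(s)|\le\frac12(w_\cc+w'_\cc)$, dominated convergence in \eqref{key} yields $\sum\operatorname{Re}I_\cc(0)\ge1$. Therefore
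$$
\sum_\cc\big\|\widehat{\psi_\cc}-(\hat\psi)_{\cc^*}\big\|_2^2=\sum_\cc w_\cc+\sum_\cc w'_\cc-2\sum_\cc\operatorname{Re}I_\cc(0)\le0 .
$$
It follows that
\begin{equation}\label{full}
\widehat{\psi_\cc}=(\hat\psi)_{\cc^*},\qquad w'_\cc=w_\cc,\qquad\sum_\cc w_\cc=1,\qquad\psi=\sum_\cc\psi_\cc,
\end{equation}
where the last sum is orthogonal in $\LL^2$.

\emph{The cost of each class.} By \eqref{key} and \eqref{full},
$$
\sum_\cc w_\cc\,\frac{1-A_p^{d_\cc}w_\cc^{2s}}{s}\le\frac{\tan\pi s}{\pi s}\,S .
$$
The terms are nonnegative, and $A_p=1-\beta s+O(s^2)$. Fatou's lemma gives
\begin{equation}\label{quant}
\sum_\cc w_\cc\Big((d_\cc-n)\beta+2\ln\frac1{w_\cc}\Big)\le\delta .
\end{equation}

\emph{Each class consists of theta functions.} Let $T\in\cc$. Let $\mathcal V_T\subset\LL^2$ be the closed span of the sequences $\theta_T^{a,b}/\|\theta_T\|_2$, and let $r$ be the component of $\psi_\cc$ orthogonal to $\mathcal V_T$. Since $a$ and $b$ are arbitrary sequences, $r$ satisfies the hypothesis of part 2 of Lemma \ref{block} with $p=2$.

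Consider those $\phi\in\LL^2$ such that, for every $\tau>0$, there are a $T$-block $U$ and a $T^*$-block $U'$ with
$$
\|\phi-\phi\one_U\|_2\le\tau,\qquad\|\hat\phi-\hat\phi\one_{U'}\|_2\le\tau.
$$
They form a closed subspace. It contains $\psi_\cc$ by \eqref{full}. It contains $\mathcal V_T$ by \eqref{flat}, because $\widehat{\theta_T}$ is a multiple of $\theta_{T^*}$. So it contains $r$, and
$$
\|r\|_2^2\le2\tau\|r\|_2+|\langle\widehat{r\one_U},\hat r\one_{U'}\rangle|=2\tau\|r\|_2 .
$$
Thus $r=0$ and $\psi_\cc\in\mathcal V_T$.

In particular $\psi_\cc\in\mathcal V$ whenever $d_\cc\le n+k$. By \eqref{full} and \eqref{quant},
$$
(k+1)\beta\,\operatorname{dist}(\psi,\mathcal V)^2\le(k+1)\beta\sum_{d_\cc>n+k}w_\cc\le\delta,
$$
which contradicts \eqref{contra}.

2. Apply part 1 to the given function $\psi$ with $\varepsilon=\eta/2$. The combination $\phi=\sum c_i\theta_i$ satisfies $\|\psi-\phi\|_2^2\le1-\frac{\eta}{2(k+1)\beta}$. Hence
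$$
N^2\max_i|\langle\psi,\theta_i\rangle|\ge|\langle\psi,\phi\rangle|\ge1-\|\psi-\phi\|_2\ge\frac{\eta}{4(k+1)\beta}.
$$
\end{proof}

\begin{remark}
The proofs of \eqref{full} and \eqref{quant} use only that $\dB(\psi_j)$ is bounded, so they give a profile decomposition for every such sequence. In addition to the cost $\beta$ per unit of rank, a splitting into inequivalent classes costs at least twice the Shannon entropy of the weights.
\end{remark}

\begin{proof}[Proof of Theorem \ref{hy}]
If the statement fails, there is a sequence with $\|f_j\|_p=1$ and $\|\hat f_j\|_q\ge A_p^{n+k+1}+\eta$ such that $|\langle f_j,\theta\rangle|\le\|\theta\|_q/j$ for all theta functions $\theta$ of rank at most $k$. Choose $g_j$ with $\|g_j\|_p=1$ and $\langle\hat f_j,g_j\rangle=\|\hat f_j\|_q$.

Let $d_\cc\le n+k$ and let $T\in\cc$ be normalized. Let $E'$ be adapted to $\cc^*$ for $|g|^p$. Part 2 of Lemma \ref{block}, applied to $f$ and $g\one_{E'}$, gives $\langle\widehat{f\one_U},g\one_{E'}\rangle=0$ for every $T$-block $U$. The set $E_M=U\cap\{M^{-1}\le|f|^p\le M\}$ is adapted to $\cc$, and
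$$
\|f\one_{U\setminus E_M}\|_1\le M^{-1/q}+M^{-1/p}|U| .
$$
As $|U|$ and $\|g\one_{E'}\|_1$ are bounded, $\langle\widehat{f\one_{E_M}},g\one_{E'}\rangle\to0$ when $M\to\infty$. Any set adapted to $\cc$ lies in $E_M$ for a suitable $U$ and all large $M$. So \eqref{miss} gives $\langle\widehat{f_\cc},g\one_{E'}\rangle=0$, and then $\langle\widehat{f_\cc},g_{\cc^*}\rangle=0$.

Only the classes with $d_\cc\ge n+k+1$ remain in Lemma \ref{decomp}. Since $\frac1p>\frac12$,
$$
A_p^{n+k+1}+\eta\le\langle\hat f,g\rangle\le A_p^{n+k+1}\sum_\cc\big(w_\cc(|f|^p)\,w_{\cc^*}(|g|^p)\big)^{1/2}\le A_p^{n+k+1},
$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $d=n+k+1$, and take $v_1,\dots,v_{k+1}\in\R^n$ linearly independent over $\mathbb Q$. Set
$$
T_j(x,m)=\Big(\frac{x-\sum m_iv_i}{h_j},\ \frac mj\Big),\qquad m\in\R^{k+1}.
$$
Then $T_j^*(0,m)=(0,jm)$, so $\rho(T_j^*)=j$. Also $|T_j(0,m)|\ge j$ when $|m|\ge j^2$. If $h_j$ is small enough, the same bound holds for the finitely many other $m\in\Z^{k+1}\setminus\{0\}$. Hence $T$ is a chart for every free ultrafilter, and the limits below are ordinary limits.

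Normalize $T$ and put $\psi=\theta_T/\|\theta_T\|_2$. This function is positive, even and Schwartz. With $G(y)=2^{d/4}e^{-\pi|y|^2}$, \eqref{poisson} and \eqref{isom} give
$$
\int|\psi|^r\to\int_{\R^d}G^r,\qquad\int|\hat\psi|^r\to\int_{\R^d}G^r,\qquad1\le r<\infty .
$$
Thus $\|\hat\psi\|_q/\|\psi\|_p\to A_p^d$. These integrals are convex in $r$, so their derivatives at $r=2$ converge as well. Therefore $S(\psi)\to-2\int G^2\ln G^2=d\beta$, that is, $\dB(\psi)\to(k+1)\beta$.

Let $\theta_{T'}^{a,b}$ be any sequence of theta functions of rank at most $k$. By part 1 of Lemma \ref{equiv} and part 3 of Lemma \ref{block}, $T'\not\sim T$. By \eqref{ban}, \eqref{flat} and H\"older's inequality,
$$
\frac{\int\theta_T(x)\,\theta_{T'}(x-a)\,dx}{\|\theta_T\|_p\|\theta_{T'}\|_q}\le\frac CR+C\,\frac{|P_T(R)\cap(a+P_{T'}(R))|}{|P_T|^{1/p}|P_{T'}|^{1/q}} .
$$
The last term tends to $0$ by part 2 of Lemma \ref{equiv}, and $R$ is arbitrary. This proves the third limit.

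The three limits show that the thresholds in part 2 of Theorem \ref{main} and in Theorem \ref{hy} cannot be improved. Finally, for each fixed $N$ and any choices allowed in \eqref{stab},
$$
\Big\|\psi_j-\sum_{i=1}^Nc_i\theta_i\Big\|_2\ge1-N^2\max_i|\langle\psi_j,\theta_i\rangle|\to1 .
$$
So \eqref{stab} fails for small $\varepsilon$ if $(k+1)\beta$ is replaced by a larger number.
\end{proof}

\begin{proof}[Proof of Corollary \ref{circle}]
Fix $\varphi$, and let $H$ denote the left side of the asserted inequality. Put $G_h(x)=2^{1/4}h^{-1/2}e^{-\pi x^2/h^2}$ and $\psi_h=\sum a_mG_h(\cdot-m)$, so that $\hat\psi_h=\varphi\,G_{1/h}$. For $r\ge1$, as $h\to0$,
$$
h^{\frac r2-1}\int|\psi_h|^r\to\sum|a_m|^r\int G_1^r,\qquad h^{1-\frac r2}\int|\hat\psi_h|^r\to\int_0^1|\varphi|^r\int G_1^r .
$$
These functions are convex in $r$. Differentiating at $r=2$ and adding, the terms with $\ln h$ cancel, and $\dB(\psi_h/\|\psi_h\|_2)\to H$.

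A theta function $\theta$ of rank zero with $\|\theta\|_2=1$ has modulus $G_t(\cdot-x_0)$ for some $t$ and $x_0$, and
$$
\langle G_h(\cdot-m),G_t(\cdot-x_0)\rangle=\Big(\frac{2ht}{h^2+t^2}\Big)^{1/2}e^{-\pi(m-x_0)^2/(h^2+t^2)} .
$$
This is at most $1$, and it tends to $0$ with $h$, uniformly in $t>0$ and $|m-x_0|\ge\frac12$. Hence
$$
\limsup_{h\to0}\,\sup_\theta|\langle\psi_h,\theta\rangle|\le\max|a_m|.
$$
If $H<\beta-\eta$, part 2 of Theorem \ref{main} therefore gives $\max|a_m|\ge c(1,0,\eta)$.

For optimality, take $a_m$ proportional to $G_t(m)$. As $t\to\infty$, $\max|a_m|\to0$, while Riemann sums and Poisson summation give $H\to S(G_1)=\beta$. Truncating these series far enough out gives trigonometric polynomials with the same two limits.
\end{proof}

\end{document}
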